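\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}

\title{A Counting Proof of Exact Recovery for\\ Columns Selected Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Columns Selected Matrix Completion (CSMC) reconstructs a low-rank matrix by fitting its observed entries with combinations of a few random columns. Krajewska and Niewiadomska-Szynkiewicz stated an exact recovery theorem for this method and derived it from a column approximation bound, a strong convexity estimate and the matrix Chernoff inequality. We prove their theorem without any of these tools, by applying one elementary dimension count twice. The only fact about matrices that the count needs is that the trace of a projection equals its rank. The proof is self-contained and fits on a page. It also lowers the constant in the required number of columns from $7$ to $1$ and needs no independence between the sampled columns and the observed entries. In this stronger form, the factor $3$ in the failure probability $3e^{-\gamma}$ is optimal.
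\end{abstract}

\section{Introduction}

Tables of ratings and grey-scale images are often close to low rank, and often only some of their entries are available. Matrix completion asks for the missing ones. When a matrix $\bM\in\R^{n_1\times n_2}$ has very many columns, it is attractive to complete a narrow submatrix $\bC$ first and to express the remaining columns through it by least squares. This is the CSMC method of Krajewska and Niewiadomska-Szynkiewicz \cite{KN}. Their main result \cite[Theorem~3.2]{KN} says how many random columns and entries make the least squares step exact.

This paper gives a short proof of that result. Least squares can fail for two reasons. A nonzero vector in the row space of $\bM$ may vanish at all selected column indices, or a nonzero matrix whose columns lie in the column space of $\bM$ may vanish at all observed positions. In both cases, a random set of coordinates fails to detect some vector of a fixed subspace. The undetected vectors form a subspace, and each new coordinate shrinks its expected dimension by a fixed factor. No eigenvalue has to be estimated.

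\subsection{Notation and abbreviations}

We write $[N]=\{1,\dots,N\}$ and denote the standard basis vectors by $\be_i$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The remaining symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\centering
\caption{Notation and abbreviations}\label{tab:notation}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$U$, $V$, $r$ & column space, row space and rank of $\bM$\\
$I$, $d$ & set of selected column indices and its size\\
$\bC$, $\tilde r$ & the submatrix $\bM_{:,I}$ and its rank\\
$\Omega$ & set of observed positions\\
$\mathcal{R}_\Omega$ & map that keeps the entries in $\Omega$ and zeroes the others\\
$P_S$ & orthogonal projection onto a subspace $S$\\
$S_T$ & the subspace $\{\mathbf{x}\in S: x_i=0\text{ for all } i\in T\}$\\
CSMC & Columns Selected Matrix Completion\\
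\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section~2 describes earlier arguments and what we take from them. Section~3 recalls the method, states the theorem and discusses its hypotheses. Section~4 contains the whole proof, and Section~5 concludes. The algorithm is unchanged, so we refer to \cite{KN} for experiments.

\section{Related work and contribution}

We draw on two lines of work: completion from selected columns, and the study of when a random set of vectors spans a space.

\subsection{Low-rank matrix completion from selected columns}

Cand\`es and Recht \cite{CR} introduced the incoherence condition used below and pointed out the link between matrix completion and coupon collecting. Xu, Jin and Zhou \cite{XJZ} analyzed regression on sampled rows and columns. Wan, Yi and Zhang \cite{WYZ} treated fully observed columns together with a fixed number of samples in every other column. They reduced exact recovery to rank conditions, as we do, and verified those conditions with the matrix Chernoff inequality.

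To our knowledge, the only earlier proof of the CSMC theorem is the one in \cite{KN}, which follows \cite{XJZ}. It imports a spectral bound for column sampling, proves an error bound under strong convexity, writes the Hessian as a sum of Kronecker products, and applies a matrix Chernoff inequality for sampling without replacement \cite{Tropp}. Our treatment of all columns at once corresponds to that Kronecker form.

One step of that proof needs repair. In the proof of \cite[Theorem~5.4]{KN}, a factor $(1-\ln 2)/2$ that belongs in the Chernoff exponent is placed outside it, and the resulting probability $1-e^{-\gamma}$ of strong convexity is too large. For example, the $3\times2$ all-ones matrix with $\gamma=1$ and $|\Omega|=2$ meets the hypothesis of that theorem, yet one column is unobserved with probability $2/5>e^{-1}$. The main theorem is nevertheless true. It can be rescued by letting the deviation parameter in the correct Chernoff bound tend to $1$. That route still depends on trace inequalities for the matrix exponential and on a comparison between sampling with and without replacement.

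\subsection{Random spanning sets}

Following the growth of the rank of a random sample is an established technique for matroids and polymatroids \cite{Karger,CCV}. For real vectors, the chance of the next rank increase can be estimated by projecting onto the orthogonal complement of the current span. Barthelm\'e, Tremblay and Amblard \cite{BTA} make this computation in their analysis of a sampler for determinantal processes. The closest work is that of Hariri \cite[Section~3]{Hariri}, who uses it to show that a random union of whole rows and columns determines a low-rank matrix.

Theorem~\ref{thm:count} below is a version of this known argument, phrased for kernels and for sampling without replacement. We claim neither its underlying idea nor its bound as new, and we prove it in full.

\subsection{Our contributions}

\begin{enumerate}
\item We show that the entire CSMC theorem, with its stated constants, follows from one dimension count, applied to the row space and to a space of matrices. The proof cites no outside result. It uses no concentration inequality, singular value decomposition or convexity, and it does not count the observations in individual columns.
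\item The same proof works with seven times fewer columns and with arbitrary dependence between $I$ and $\Omega$.
\item We show that the failure probability in this stronger form is asymptotically optimal.
\end{enumerate}

\section{Columns Selected Matrix Completion (CSMC)}

\subsection{Method overview}

\begin{description}
\item[Stage I.] Choose a uniformly random $d$-element set $I\subseteq[n_2]$ and complete the submatrix $\bC=\bM_{:,I}$.
\item[Stage II.] Return $\bC\hat\bZ$, where $\hat\bZ$ solves
\begin{equation}\label{eq:ls}
\underset{\bZ\in\R^{d\times n_2}}{\mathrm{minimize}}\quad \tfrac12\,\|\mathcal{R}_\Omega(\bM)-\mathcal{R}_\Omega(\bC\bZ)\|_F^2 .
\end{equation}
\end{description}
As in \cite{KN}, the theorem concerns Stage~II with $\bC$ known exactly.

\subsection{Theoretical results}

\begin{definition}[Cand\`es and Recht \cite{CR}]
A subspace $S\subseteq\R^N$ of dimension $k\ge1$ has incoherence
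\[
\mu(S)=\frac Nk\max_{i\in[N]}\|P_S\be_i\|_2^2 .
\]
For a nonzero matrix $\bX$, we let $\mu_0(\bX)$ be the larger of the incoherences of its column space and its row space.
\end{definition}

The observed set $\Omega\subseteq[n_1]\times[n_2]$ is \emph{uniform}: given its size, it is equally likely to be any set of that size. This covers a fixed number of entries, Bernoulli sampling, and a number of entries chosen after seeing $\bC$. We assume nothing else about the joint law of $I$ and $\Omega$.

\begin{theorem}\label{thm:main}
Fix $\bM\in\R^{n_1\times n_2}$ of rank $r\ge1$ and $\gamma>0$. Sample $I$ and $\Omega$ as above, and consider the conditions
\begin{align}
d&\ge 7\mu_0(\bM)\,r\,(\gamma+\ln r),\tag{i}\label{c1}\\
|\Omega|&\ge \tilde r\,n_2\,\mu_0(\bC)\Bigl(\gamma+\ln\frac{n_2\tilde r}{2}\Bigr).\tag{ii}\label{c2}
\end{align}
Assume \eqref{c1}. Then the probability that \eqref{c2} holds and some minimizer $\hat\bZ$ of \eqref{eq:ls} has $\bC\hat\bZ\ne\bM$ is at most $3e^{-\gamma}$. In particular, if \eqref{c2} is guaranteed, then with probability at least $1-3e^{-\gamma}$ every minimizer satisfies $\bM=\bC\hat\bZ$.

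The same holds if either condition, or both, is replaced by its counterpart below:
\begin{align}
d&\ge \mu(V)\,r\,(\gamma+\ln r),\tag{i$'$}\label{c1p}\\
|\Omega|&\ge r\,n_2\,\mu(U)\Bigl(\gamma+\ln\frac{n_2 r}{2}\Bigr).\tag{ii$'$}\label{c2p}
\end{align}
\end{theorem}

The first paragraph is \cite[Theorem~3.2]{KN}. Any convention for \eqref{c2} may be used when $\bC=\mathbf 0$, since the proof counts that outcome as a failure.

\subsubsection{Discussion}

Nothing in this discussion is used in the proof. Both examples below take $\bM$ block diagonal, with $r$ all-ones blocks of size $p\times q$. Then $n_1=rp$, $n_2=rq$ and $\mu(U)=\mu(V)=1$.

\paragraph{The second condition is random.}
Condition \eqref{c2} depends on $\bC$, which is why it appears inside the probability. The theorem would be false as a statement conditional on \eqref{c2}. Take $r=2$, with $p$ large and $q\ge d$. The right side of \eqref{c2} equals $2n_2(\gamma+\ln(n_2/2))$ when $\tilde r=1$, and is at least $2n_2(\gamma+\ln n_2)$ when $\tilde r=2$. If $|\Omega|$ lies strictly between these values, then \eqref{c2} holds exactly when $\tilde r=1$, and recovery is then impossible.

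\paragraph{Optimality.}
Let $I$ and $\Omega$ be independent, with the smallest sizes allowed by \eqref{c1p} and \eqref{c2p}. Call the intersection of a row block with a single column a \emph{cell}. If $I$ misses one of the $r$ column blocks, then $\tilde r<r$ and recovery fails. If $I$ meets them all but $\Omega$ misses one of the $rn_2$ cells, then adding the indicator of that cell to $\bM$ gives a second exact fit of the form $\bC\bZ$. So all minimizers are correct only if two independent coupon collections are both complete.

Erd\H{o}s and R\'enyi \cite{ER} proved that, for fixed $c\in\R$ and $K\to\infty$, the probability that $\lceil K(\ln K+c)\rceil$ independent uniform draws collect all $K$ coupons tends to $\exp(-e^{-c})$. Here $(K,c)=(r,\gamma)$ for the blocks and $(K,c)=(rn_2,\gamma-\ln2)$ for the cells. Let $p\to\infty$, then $q\to\infty$, then $r\to\infty$. The first two limits make the sampled cells and blocks independent uniform draws, so both collections are complete with limiting probability $\exp(-3e^{-\gamma})$. Since $1-\exp(-3e^{-\gamma})\sim3e^{-\gamma}$ as $\gamma\to\infty$, no constant smaller than $3$ is valid under \eqref{c1p} and \eqref{c2p}.

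\section{Proofs and supporting theorems}

We need one supporting theorem. Recall that $S_T$ consists of the vectors of $S$ that vanish on $T$.

\begin{theorem}\label{thm:count}
Let $S\subseteq\R^N$ be a subspace of dimension $k\ge1$, and let $T$ be a uniformly random $m$-element subset of $[N]$. Then
\[
\PP\bigl(S_T\ne\{0\}\bigr)\le k\exp\Bigl(-\frac{m}{k\,\mu(S)}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $\mu=\mu(S)$. For every set $J\subseteq[N]$ and every $i\in[N]$,
\begin{equation}\label{eq:key}
\|P_{S_J}\be_i\|_2^2\le\frac{k\mu}{N}\bigl(\dim S_J-\dim S_{J\cup\{i\}}\bigr).
\end{equation}
Indeed, if all vectors of $S_J$ vanish at $i$, then both sides are zero. Otherwise the dimension drops by one, and the left side is at most $\|P_S\be_i\|_2^2\le k\mu/N$ because $S_J\subseteq S$.

Sum \eqref{eq:key} over $i$. The left sides add up to $\operatorname{tr}P_{S_J}=\dim S_J$, and only indices $i\notin J$ contribute on the right. Now average over all $J$ of size $t<N$, and let $a_t$ be the mean of $\dim S_J$. Adding a uniform new element to a uniform $t$-set gives a uniform $(t+1)$-set. Hence $a_{t+1}\le a_t$ and
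\[
a_t\le\frac{k\mu}{N}(N-t)(a_t-a_{t+1})\le k\mu\,(a_t-a_{t+1}).
\]
Thus $a_{t+1}\le(1-\frac1{k\mu})\,a_t\le e^{-1/(k\mu)}a_t$. Since $a_0=k$, we get $\PP(\dim S_T\ge1)\le a_m\le ke^{-m/(k\mu)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\gamma>\ln3$, since otherwise there is nothing to prove. Condition \eqref{c1} implies \eqref{c1p}, so assume \eqref{c1p}.

Let $\cS\subseteq\R^{n_1\times n_2}$ be the space of matrices whose columns all lie in $U$. It has dimension $rn_2$, and the orthogonal projection onto it is $\bX\mapsto P_U\bX$. As $\|P_U\be_i\be_j^T\|_F=\|P_U\be_i\|_2$, we have $\mu(\cS)=\mu(U)$. Define the events
\[
A=\bigl\{V_I\ne\{0\}\bigr\},\qquad
B=\bigl\{\text{\eqref{c2p} holds and }\cS_\Omega\ne\{0\}\bigr\}.
\]
Apply Theorem~\ref{thm:count} to $V$ and then, conditionally on $|\Omega|$, to $\cS$. This gives
\[
\PP(A)\le r\,e^{-(\gamma+\ln r)}=e^{-\gamma},\qquad
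\PP(B)\le rn_2\,e^{-(\gamma+\ln(n_2r/2))}=2e^{-\gamma}.
\]

Suppose that neither event occurs and that \eqref{c2} or \eqref{c2p} holds. Restriction to $I$ maps $V$ onto the row space of $\bC$, with kernel $V_I=\{0\}$. So $\tilde r=r$, and the column space of $\bC$ is all of $U$. In particular $\mu_0(\bC)\ge\mu(U)$, so \eqref{c2p} holds in either case, and therefore $\cS_\Omega=\{0\}$.

The products $\bC\bZ$ range over exactly $\cS$, which contains $\bM$. The minimum in \eqref{eq:ls} is thus zero, and every minimizer satisfies $\bM-\bC\hat\bZ\in\cS_\Omega=\{0\}$. Failure is therefore confined to $A\cup B$, which has probability at most $3e^{-\gamma}$.
\end{proof}

\section{Conclusion}

Exact recovery in the second stage of CSMC follows from the vanishing of two kernels, and the single inequality \eqref{eq:key} controls both. This yields the theorem of \cite{KN} with fewer columns and, in its stronger form, with an optimal constant. The count does not measure how well conditioned the least squares problem is. An analysis of noisy entries or of an inexact first stage would need that further information.

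\end{document}
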